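# Lower Bounds on the Anytime Regret of Mirror Descent and FTRL-Proximal with Adaptive Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the regret of Mirror Descent and FTRL-Proximal can be reduced by choosing better regularizers when the horizon is unknown. We allow any deterministic, data-dependent choice of convex incremental regularizers whose sum becomes strongly convex. For every convex body and every norm, we show that no such algorithm improves on the leading constant of the standard upper bound for Dual Averaging. The price of an unknown horizon is therefore at least $\sqrt2$ for the whole family.

For Euclidean gradient bound $G$ and a feasible set of circumradius $R$, the lower bound is $\sqrt2RG\sqrt T$. We match it using one-sided regularizers. On the Euclidean ball of dimension at least two, we show that the familiar bound $2\sqrt2RG\sqrt T$ cannot be improved by adaptive quadratic regularizers, by a single mirror map with adaptive non-increasing learning rates, or by any schedule fixed in advance. In dimension one, the optimal constant for fixed schedules is $2\pi/3$. All lower bounds concern the leading constant as $T\to\infty$ with the feasible set fixed.

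## 1 Introduction

We study online linear optimization on a convex body $\mathcal X\subset\mathbb R^n$, that is, a compact convex set with nonempty interior. In round $t$ the algorithm plays $x_t\in\mathcal X$ and then observes a gradient $g_t$ with $\|g_t\|_\star\le1$, where $\|\cdot\|_\star$ is dual to a given norm $\|\cdot\|$. A general gradient bound $G$ multiplies all our bounds by $G$. The regret against $u\in\mathcal X$ is

$$\operatorname{Regret}_T(u)=\sum_{t=1}^T g_t\cdot(x_t-u).$$

An algorithm $\mathcal A$ that does not know $T$ is measured by its *anytime constant*

$$\kappa(\mathcal A)=\sup_{g_1,g_2,\dots}\ \limsup_{T\to\infty}\ \frac{\max_{u\in\mathcal X}\operatorname{Regret}_T(u)}{\sqrt T}.$$

McMahan (2017) organizes adaptive Follow-The-Regularized-Leader (FTRL) algorithms into two families. *Centered* algorithms, such as Dual Averaging, add regularizers minimized at one fixed point. *Proximal* algorithms add regularizers minimized at the current point. He shows that adaptive Mirror Descent can be written in the proximal form.

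On the Euclidean unit ball, his analysis gives regret $\sqrt T$ for a known horizon. Without the horizon, it gives $\sqrt2\sqrt T$ for Dual Averaging and $2\sqrt2\sqrt T$ for FTRL-Proximal. His Section 3.3 attributes the last factor of two to looseness in the analysis. The framework permits arbitrary convex regularizers, chosen after seeing the current gradient, so one might hope to remove both factors. We show that the factor $\sqrt2$ cannot be removed within the proximal family. The factor of two can be removed, but in dimension at least two the standard kinds of regularizer cannot do it.

Earlier lower bounds treat either all algorithms or particular regularizers. Harvey et al. (2020) determine the minimax anytime regret for two experts. On $[-1,1]$ their result gives the constant $\gamma\approx1.307$, so a lower bound of $\sqrt2$ must use the structure of the algorithm. Gravin et al. (2017) prove sharp fixed-horizon bounds for multiplicative weights, and Fang et al. (2020) treat its anytime version with learning rates $c/\sqrt t$. Orabona and Pál (2018) show that Mirror Descent can have linear regret for two specific regularizers with unbounded Bregman divergence. Meunier and Hendrickx (2027) find the exact fixed-horizon value for projected span methods when the adversary chooses the domain and starting point. Here the domain is fixed and known, and the regularizers may be designed for it and for the data.

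**Outline** Section 2 defines the algorithm family and states two general bounds, Theorems 1 and 2. Section 3 applies them and gives matching algorithms. Section 4 proves the general bounds by constructing an adversary. Appendix A contains the calculations for standard regularizers.

**Summary of Contributions** Our main result is that every proximal algorithm in Setting 1 below has $\kappa\ge2\sqrt D$. Here $D$ is the smallest range of a 1-strongly-convex function on $\mathcal X$. The bound is exact for every convex body under the Euclidean norm. For the simplex under the $L_1$ norm, it is asymptotically exact as $n\to\infty$. On the Euclidean unit ball we obtain the following optimal constants.

| Proximal regularizers | $n=1$ | $n\ge2$ |
|---|---|---|
| Arbitrary, data-dependent | $\sqrt2$ | $\sqrt2$ |
| Quadratic, data-dependent | $2\sqrt2$ | $2\sqrt2$ |
| One mirror map, data-dependent non-increasing learning rate | not determined | $2\sqrt2$ |
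| Arbitrary schedule fixed in advance | $2\pi/3$ | $2\sqrt2$ |

A simple centered algorithm has constant below $1.36$. So no proximal algorithm is anytime optimal on the ball, in any dimension.

## 2 Proximal Algorithms and General Lower Bounds

### 2.1 The Algorithm Family

**Notation and Definitions** We write $g_{s:t}=\sum_{i=s}^tg_i$, and likewise for scalars and functions. The Euclidean norm is $|\cdot|$. The Bregman divergence is $\mathcal B_\phi(u,x)=\phi(u)-\phi(x)-\nabla\phi(x)\cdot(u-x)$. A *regularizer* is a closed convex function on $\mathcal X$ that is finite on $\operatorname{int}\mathcal X$.

**Setting 1.** A *proximal algorithm* is a deterministic algorithm that uses one of the following two updates. The regularizer of round $t$ may depend in any way on $g_1,\dots,g_t$.

- *FTRL-Proximal.* The regularizers satisfy $r_0\ge r_0(x_1)=0$ and $r_t\ge r_t(x_t)=0$ for $t\ge1$, and
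$$x_{t+1}\in\arg\min_{x\in\mathcal X}\ g_{1:t}\cdot x+r_{0:t}(x).$$
- *Mirror Descent.* Each regularizer $\phi_s$ is differentiable at the iterates $x_t$ with $t\ge s$, and
$$x_{t+1}\in\arg\min_{x\in\mathcal X}\ g_t\cdot x+\mathcal B_{\phi_{0:t}}(x,x_t).$$
In this case we define
$$r_0=\mathcal B_{\phi_0}(\cdot,x_1),\qquad r_t=\mathcal B_{\phi_t}(\cdot,x_t)\quad(t\ge1).\tag{1}$$

We assume that on at least one finite gradient sequence, $r_{0:t}$ is strongly convex with some positive modulus.

The setting covers lazy and greedy projection, the proximal versions of diagonal and full-matrix AdaGrad, and, for FTRL-Proximal, non-smooth regularizers. It excludes additional centered penalties. Composite terms other than the constraint, and the stabilization of Fang et al. (2020), are therefore outside it.

### 2.2 General Lower Bounds

Define

$$D=\inf\Big\{\max_{\mathcal X}\psi-\min_{\mathcal X}\psi\ :\ \psi\text{ continuous and 1-strongly convex on }\mathcal X\text{ w.r.t. }\|\cdot\|\Big\}.$$

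Optimizing Theorem 1 of McMahan (2017) over multiples of such $\psi$ gives $\sqrt{2DT}$ for a known horizon. It gives $2\sqrt{DT}$ for all $T$ using Dual Averaging. Our first theorem says that the second upper bound is a lower bound for proximal algorithms.

**Theorem 1 (General Lower Bound).** *For every convex body, every norm, and every algorithm $\mathcal A$ in Setting 1,*
$$\kappa(\mathcal A)\ge2\sqrt D.$$

Theorem 1 follows from a converse to the usual FTRL analysis. Call a pair $(y,w)$ with $y\in\operatorname{int}\mathcal X$ and $\|w\|=1$ a *probe*. The curvature of $r$ at this probe and at scale $h$ is

$$K_hr(y,w)=\frac{r(y+hw)+r(y-hw)-2r(y)}{h^2}.$$

**Theorem 2 (Converse FTRL-Proximal Bound).** *Let $\mathcal A$ be as in Setting 1, with $\kappa(\mathcal A)<c<\infty$. Let $Y\subset\operatorname{int}\mathcal X$ be nonempty, compact and convex, and let $\epsilon\in(0,1)$. There is $h_0>0$ with the following property.*

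*For any $0<h\le h_0$ and any nonempty compact set $\mathcal P$ of probes located in $Y$, put*
$$\lambda_t=\epsilon\sqrt t+\min_{(y,w)\in\mathcal P}K_hr_{0:t}(y,w).$$
*There is an infinite gradient sequence on which, for all large $T$,*
$$\max_{u\in Y}r_{0:T}(u)+\frac12\sum_{t=1}^T\frac1{\lambda_t}\le c\sqrt T.\tag{2}$$
*If $\mathcal P=\{(y,w)\}$, then also $r_{0:T}(y)\le\epsilon\sqrt T$ for all large $T$ on this sequence.*

The left side of (2) has the form of the FTRL-Proximal upper bound (McMahan, 2017, Theorem 2), with $1/\lambda_t$ as a local learning rate. Theorem 2 shows that an adversary can collect both terms in full, at a location of its choice.

### 2.3 Two Basic Lemmas

We use an equality form of the Strong FTRL Lemma (McMahan, 2017, Lemma 5), together with his representation of Mirror Descent (Theorem 11 there).

For FTRL-Proximal, let $F_t$ be the function $g_{1:t}\cdot x+r_{0:t}(x)$ minus its minimum over $\mathcal X$. For Mirror Descent, let $F_t=\mathcal B_{\phi_{0:t}}(\cdot,x_{t+1})$. In both cases $F_0=r_0$ and $F_t\ge F_t(x_{t+1})=0$.

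Put $H_t=F_{t-1}+r_t$. Then $H_t\ge H_t(x_t)=0$, and $x_{t+1}$ minimizes $g_t\cdot x+H_t(x)$ over $\mathcal X$. Both $F_t$ and $H_t$ differ from $r_{0:t}$ by an affine function. The *stability term* is

$$\delta_t=g_t\cdot(x_t-x_{t+1})-H_t(x_{t+1})\ge0.$$

**Lemma 3.** *There are affine functions $a_t\ge0$ on $\mathcal X$, with $a_t\equiv0$ whenever $x_{t+1}\in\operatorname{int}\mathcal X$, such that*
$$\operatorname{Regret}_T(u)+F_T(u)=r_{0:T}(u)+\delta_{1:T}-a_{1:T}(u).\tag{3}$$
*If $r_{0:t}$ is $\mu$-strongly convex w.r.t. $|\cdot|$, then*
$$g_t\cdot(x_t-x_{t+1})\ge\mu|x_{t+1}-x_t|^2.\tag{4}$$

*Proof.* Expanding the definitions gives $F_t(u)=H_t(u)+g_t\cdot(u-x_t)+\delta_t-a_t(u)$. Here $a_t=0$ for FTRL-Proximal, and for Mirror Descent

$$a_t(u)=\big(g_t+\nabla\phi_{0:t}(x_{t+1})-\nabla\phi_{0:t}(x_t)\big)\cdot(u-x_{t+1}).$$

The stated properties of $a_t$ are the optimality conditions for $x_{t+1}$. Summing over $t$ gives (3).

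For (4), strong convexity at the two minimizers gives $H_t(x_{t+1})\ge\frac\mu2|x_{t+1}-x_t|^2$ and $\delta_t\ge\frac\mu2|x_{t+1}-x_t|^2$. Add these. ∎

For upper bounds we use two consequences. First, $\operatorname{Regret}_T(u)\le r_{0:T}(u)+\delta_{1:T}$. Second, for differentiable regularizers $H_t\ge\mathcal B_{r_{0:t}}(\cdot,x_t)$ on $\mathcal X$, since $x_t$ minimizes $H_t$.

**Lemma 4.** *Let $\Lambda\ge0$ and $\lambda_t>0$. If $\Lambda\lambda_T+\frac12\sum_{t\le T}1/\lambda_t\le c\sqrt T$ for all large $T$, then $c\ge2\sqrt\Lambda$.*

*Proof.* We may assume $\Lambda>0$. Let $\theta=\liminf_T\frac1{2\sqrt T}\sum_{t\le T}1/\lambda_t$, which lies in $[0,c]$. For each $\eta>0$ we eventually have $\lambda_T\le(c-\theta+\eta)\sqrt T/\Lambda$. Summing reciprocals gives $\theta\ge\Lambda/(c-\theta+\eta)$. Hence $\Lambda\le\theta(c-\theta)\le c^2/4$. ∎

## 3 Application to Specific Geometries and Regularizers

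### 3.1 The Euclidean Norm and One-Sided Regularizers

Let $\|\cdot\|=|\cdot|$. Translate so that the smallest ball containing $\mathcal X$ has center $0$, and let $R$ be its radius. The center is the mean of a distribution on points of $\mathcal X$ of norm $R$. Applying Jensen's inequality to $\psi-\frac12|x|^2$ shows $D\ge R^2/2$, and $\psi=\frac12|x|^2$ gives equality. Theorem 1 therefore gives $\kappa\ge\sqrt2R$.

To match this, we split the Dual Averaging regularizer into hinges:

$$\tfrac12z^2=\int_0^\infty\big[(z-a)_++(-z-a)_+\big]\,da.$$

We postpone each hinge until the first round in which it vanishes at the current point. At that moment it is a valid proximal regularizer.

Explicitly, let $I(z)$ be the closed interval with endpoints $0$ and $z$. For coordinate $i$ and $s\le t$, let $I_{s,t,i}=\bigcap_{\tau=s}^tI(x_{\tau,i})$. Take $r_0=0$, any $x_1\in\mathcal X$, and

$$r_{0:t}(x)=\sum_{s=1}^t\Big[\frac{\sigma_s}2\sum_{i=1}^n\operatorname{dist}(x_i,I_{s,t,i})^2+\frac{\nu_s}2|x-x_s|^2\Big],\qquad \sigma_{1:t}=\frac{\sqrt{2t}}R,\quad \nu_{1:t}=\frac{(nt)^{1/4}}R.\tag{5}$$

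**Theorem 5 (Optimal Euclidean Proximal Algorithm).** *The regularizers (5) define a proximal algorithm with either update, taking $\phi_t=r_t$ for Mirror Descent. For all $T$ and $u\in\mathcal X$,*
$$\operatorname{Regret}_T(u)\le\sqrt2R\sqrt T+5R(nT)^{1/4}.$$
*Thus the optimal anytime constant in Setting 1 under the Euclidean norm is exactly $\sqrt2R$.*

*Proof.* We first check that $r_t$ is proximal. The new term $s=t$ is convex, nonnegative and zero at $x_t$. If an older interval shrinks from $[0,m]$ to $[0,m']$ in round $t$, then $x_{t,i}\le m'$. Its term grows by $\sigma_s\int_{m'}^m(x_i-a)_+\,da$, which has the same three properties. Intervals to the left of zero are symmetric. All these functions are continuously differentiable.

Let $\Delta=x_{t+1}-x_t$. By (4), $|\Delta|\le1/\nu_{1:t}$. The function $\frac12\operatorname{dist}(\cdot,I_{s,t,i})^2$ has second derivative $0$ inside $I_{s,t,i}$ and $1$ outside. Its Bregman divergence from $x_{t,i}$ to $x_{t+1,i}$ is therefore at least $\frac12\Delta_i^2-|\Delta_i|L$, where $L$ is the length of the part of $I_{s,t,i}$ crossed by the step.

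No nonzero point strictly between $x_{t,i}$ and $x_{t+1,i}$ belongs to both $I(x_{t,i})$ and $I(x_{t+1,i})$. So $L\le\operatorname{len}I_{s,t,i}-\operatorname{len}I_{s,t+1,i}$. Using $|\Delta|-\frac12\sigma_{1:t}|\Delta|^2\le1/(2\sigma_{1:t})$, we obtain

$$\delta_t\le\frac1{2\sigma_{1:t}}+\sum_{s\le t}\frac{\sigma_s}{\nu_{1:s}}\sum_i\big(\operatorname{len}I_{s,t,i}-\operatorname{len}I_{s,t+1,i}\big).$$

For fixed $s$, the lengths telescope over $t$ to at most $\|x_s\|_1\le\sqrt nR$. Hence

$$\delta_{1:T}\le R\sqrt{T/2}+\sqrt2Rn^{1/4}\sum_{s\le T}\frac{\sqrt s-\sqrt{s-1}}{s^{1/4}}\le R\sqrt{T/2}+2\sqrt2R(nT)^{1/4}.$$

Every interval contains $0$, so $r_{0:T}(u)\le R\sqrt{T/2}+2R(nT)^{1/4}$. Adding the two bounds finishes the proof. ∎

### 3.2 Comparison with Centered Algorithms

On $[-1,1]$, the algorithm of Harvey et al. (2020) already beats $\sqrt2$. The following example shows that ordinary Dual Averaging does so on the unit ball in every dimension. It uses the familiar device of keeping a negative term in the FTRL analysis.

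Take $r_{0:t}=\sqrt{t+1}\,\psi$ with $\psi(x)=\frac34|x|^2-\frac1{16}|x|^4$. Let $x_{t+1}$ minimize $M_t(x)=g_{1:t}\cdot x+r_{0:t}(x)$ over the ball. The Strong FTRL Lemma gives

$$\operatorname{Regret}_T(u)\le r_{0:T}(u)+\sum_{t=1}^T\Big[g_t\cdot(x_t-x_{t+1})-M_{t-1}(x_{t+1})+M_{t-1}(x_t)-r_t(x_{t+1})\Big].$$

The least eigenvalue of $\nabla^2\psi(x)$ is $k(x)=\frac32-\frac34|x|^2$, so steps have length $O(t^{-1/2})$. The $t$-th bracket is therefore at most $\big(1/k(x_t)-\psi(x_t)+o(1)\big)/(2\sqrt t)$.

The function $1/k-\psi$ is convex in $|x|^2\in[0,1]$, with endpoint values $2/3$ and $31/48$. Since $\psi\le11/16$,

$$\kappa\le\frac{11}{16}+\frac23=\frac{65}{48}<\sqrt2.$$

### 3.3 The Probability Simplex

Consider the simplex on $n$ actions as a body in its affine hull, with the $L_1$ norm. By Hahn–Banach, the admissible gradients are exactly the restrictions of vectors with $\|g\|_\infty\le1$.

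**Corollary 6.** *The optimal anytime constant in Setting 1 on the simplex is $(2+o(1))\sqrt{\ln n}$ as $n\to\infty$.*

*Proof.* Against independent random signs, every algorithm has expected regret $(1+o(1))\sqrt{2T\ln n}$, where $T\to\infty$ first and then $n\to\infty$ (Cesa-Bianchi and Lugosi, 2006, Section 3.7). Comparing with the upper bound $\sqrt{2DT}$ gives $D\ge(1-o(1))\ln n$. Now apply Theorem 1.

For the upper bound, use the standard shifted entropy $\psi(x)=\sum_i(x_i+a)\ln(x_i+a)$ with $a=1/(n\ln n)$. It is $(1+na)^{-1}$-strongly convex, and $\mathcal B_\psi\le(1+na)\ln(1+1/a)$. Taking $\phi_{0:t}=\sqrt{t/\ln(1+1/a)}\,\psi$ gives regret at most $2(1+na)\sqrt{T\ln(1+1/a)}$. ∎

For losses in $[0,1]$ this barrier is $\sqrt{T\ln n}$, compared with $\sqrt{(T/2)\ln n}$ for a known horizon.

### 3.4 Standard Regularizers Pay Another Factor of Two

The regularizers (5) are non-quadratic, and their shape depends on the data. The next theorem shows what is lost without these features.

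**Theorem 7 (Standard Regularizers).** *Let $\mathcal X$ be the Euclidean unit ball and $\|\cdot\|=|\cdot|$. Consider algorithms in Setting 1, with either update, whose $r_t$ have the form (1). The optimal anytime constants in the following classes are:*

1. *Data-dependent quadratics, $\phi_t(x)=\frac12x^\top Q_tx$ with $Q_t\succeq0$: the constant is $2\sqrt2$ for all $n$.*
2. *One mirror map, $\phi_t=\sigma_t\psi$ with $\psi$ fixed and $\sigma_t\ge0$ data-dependent: the constant is $2\sqrt2$ for $n\ge2$.*
3. *Arbitrary $\phi_0,\phi_1,\dots$ fixed in advance: the constant is $2\sqrt2$ for $n\ge2$, and $2\pi/3$ for $n=1$.*

The proof is in Appendix A. Part 1 also applies to AdaGrad-style guarantees. In the one-dimensional bound $2\sqrt2R\sqrt{\sum_tg_t^2}$ of McMahan (2017, Section 3.4), no choice of quadratic proximal regularizers improves the constant.

## 4 A General Lower Bound Technique

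The adversary oscillates the iterate where the curvature is low, which makes $\delta_{1:T}$ large. At any time it can instead drive the iterate to a comparator, which collects the regularization term as well.

This outline follows the looping and straight-line adversaries of Gravin et al. (2017), and the constant-step examples of Streeter and McMahan (2010). The new difficulty is that the algorithm can add curvature exactly where the adversary is working. Proximality limits this defense: a regularizer that vanishes at $x_t$ and is large near $x_t$ must be much larger at distant comparators.

Sections 4.1 and 4.2 prove Theorem 2. Section 4.3 deduces Theorem 1.

### 4.1 Steering Lemmas

Rescale coordinates so that $|v|\le\|v\|$ for all $v$. Let $Y_a$ be the closed Euclidean $a$-neighborhood of $Y$, and fix $d>0$ with $Y_{6d}\subset\operatorname{int}\mathcal X$. Fix $\kappa(\mathcal A)<c_0<c_1<c$. A *history* of length $t$ is a sequence $g_1,\dots,g_t$. Its *current point* is $x_{t+1}$.

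Start from a history on which the cumulative regularizer is $\mu$-strongly convex w.r.t. $|\cdot|$, for some $\mu>0$. Then (4) holds on every continuation. This history has an extension all of whose continuations satisfy

$$\max_{u\in\mathcal X}\operatorname{Regret}_t(u)\le c_0\sqrt t.\tag{6}$$

Otherwise we could violate (6) infinitely often along one sequence, contradicting $\kappa(\mathcal A)<c_0$. We work from such an extension.

A *pull toward $z$* is the gradient $g_t=\alpha(x_t-z)$. Here $\alpha\in(0,2\mu]$ is fixed and small enough that $\|g_t\|_\star\le1$ for all $x_t,z\in\mathcal X$. With $\Delta=x_{t+1}-x_t$, inequality (4) gives

$$|x_{t+1}-z|^2=|x_t-z|^2+\frac2\alpha g_t\cdot\Delta+|\Delta|^2\le|x_t-z|^2.\tag{7}$$

So a pull never increases the distance to $z$, whatever the regularizer. It adds $\alpha|x_t-z|^2$ to $\operatorname{Regret}(z)$.

By (6), finitely many pulls toward a point of $Y$ bring the current point into $Y_d$. Fix the resulting history, of length $t_0\ge1$. Call a continuation *safe* if all its iterates from $x_{t_0+1}$ on lie in $Y_{5d}$. Call it *regular* if, in addition, its current point lies in $Y_{3d}$. On a safe history, $a_t=0$ for $t>t_0$.

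Below, $C$ denotes constants independent of $h$, $\mathcal P$, time and the continuation. Constants in $O(\cdot)$, and the thresholds meant by "large", may also depend on $h$, $\epsilon$ and the accuracy $\zeta$. They never depend on time or the continuation.

**Lemma 8 (Steering).** *On safe histories, $|g_{1:t}|\le C\sqrt t$ and $|\operatorname{Regret}_t(u)|\le C\sqrt t$ for all $u\in\mathcal X$.*

*Given a regular history of length $t$, a target $z\in Y_{3d}$ and $\zeta\in(0,d]$, some $O(\sqrt t)$ pulls bring the current point within $\zeta$ of $z$. The iterates stay within $2d$ of the segment $[x_{t+1},z]$, so the history stays safe. If $|x_{t+1}-z|\le d$, all the pulls are toward $z$.*

*Proof.* Evaluating (3) at $x_{t+1}$ gives $\operatorname{Regret}_t(x_{t+1})\ge-C$. The function $\operatorname{Regret}_t$ is affine with gradient $-g_{1:t}$. By (6) it is at most $c_0\sqrt t$ on the ball of radius $d$ around $x_{t+1}$. This proves the first claim.

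Divide the segment into the fewest equal pieces of length at most $d$. Pull toward each successive endpoint until the current point is within $\zeta$ of it. By (7), the distance to the endpoint in use never exceeds $2d$.

A stage that starts at time $s$ and lasts $N$ rounds adds at least $\alpha\zeta^2N$ to the regret against its endpoint. The first claim gives $\alpha\zeta^2N\le C\sqrt{s+N}$, so $N=O(\sqrt s)$. The number of stages is bounded. ∎

Let $\ell_t$ be the Euclidean Lipschitz constant of $r_t$ on $Y_d$.

**Lemma 9 (Regularization Budget).** *On every regular history of large length $t$,*
$$\max_{Y_{2d}}r_{0:t}+\delta_{1:t}\le c_1\sqrt t.\tag{8}$$
*Moreover $\ell_{0:t}\le C\sqrt t$, and $F_t$ is $C\sqrt t$-Lipschitz on $Y_d$.*

*Proof.* For $z\in Y_{3d}$, consider a continuation that steers to a point $x'$ within $d$ of $z$, at time $t'=t+O(\sqrt t)$. Regularizers and stability terms are nonnegative, and $F_{t'}(x')=0$. So (3) and (6) give

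$$r_{0:t}(x')+\delta_{1:t}\le r_{0:t'}(x')+\delta_{1:t'}\le c_0\sqrt{t'}+C\le c_1\sqrt t.$$

Thus the closed convex set $S=\{x:r_{0:t}(x)+\delta_{1:t}\le c_1\sqrt t\}$ comes within $d$ of every point of $Y_{3d}$. Suppose some $u\in Y_{2d}$ lay outside $S$. Moving a distance $d$ from $u$ along the normal of a strictly separating hyperplane would give a point of $Y_{3d}$ farther than $d$ from $S$. This proves (8).

For a nonnegative convex $r$, Jensen's inequality on balls of radius $d/2$ gives $\max_{Y_{3d/2}}r\le C\int_{Y_{2d}}r$. The Lipschitz constant of $r$ on $Y_d$ is at most $2/d$ times this maximum. Apply this to each $r_s$ and sum:

$$\ell_{0:t}\le C\int_{Y_{2d}}r_{0:t}\le C\sqrt t.$$

The claim about $F_t$ now follows from (3) and Lemma 8. ∎

### 4.2 Forcing the Stability Terms (Proof of Theorem 2)

Let $h\le\min(1,d/13)$. Play zero gradients until the time is large. By (4), the current point does not move.

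The adversary then works in phases, each starting with the current point in $Y_d$. Consider a phase starting after round $\tau$. Put $\lambda=\lambda_\tau$, and let $(y,w)\in\mathcal P$ attain the minimum in its definition. By Lemma 9,

$$\epsilon\sqrt\tau\le\lambda\le C\sqrt\tau/h.\tag{9}$$

**Choosing where to oscillate** Fix $b_0\in(0,1]$ such that $\|g\|_\star\le b_0$ implies $|g|\le\mu h$. We choose a probe $(z,e)$ with $|z-y|\le3h$, and a size $b\in\{b_0,1\}$, with two properties:

- **(P1)** $K_hr_{0:\tau}(z,e)\le b^2\big(\lambda-\frac\epsilon2\sqrt\tau\big)$.
- **(P2)** In any later round with $|x_t-z|\le2h$ and $\|g_t\|_\star\le b$, we have $|x_{t+1}-x_t|\le2h$.

Suppose first that some probe located within $3h$ of $y$ has $K_hr_{0:\tau}\le2/h$. Use that probe, with $b=b_0$. Then (P1) holds for large $\tau$ by (9), and (P2) follows from (4).

Otherwise use $(z,e)=(y,w)$ and $b=1$. Now (P1) follows from the definition of $\lambda$. Suppose (P2) fails in round $t$, and let $w'=(x_{t+1}-x_t)/\|x_{t+1}-x_t\|$. The convex function

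$$s\mapsto s\,g_t\cdot w'+H_t(x_t+sw')$$

is zero at $0$ and nonpositive at $\|x_{t+1}-x_t\|>2h$. Hence $H_t(x_t+2hw')\le2h$. Since $H_t\ge H_t(x_t)=0$,

$$K_hr_{0:\tau}(x_t+hw',w')\le K_hH_t(x_t+hw',w')\le2/h.$$

This probe is within $3h$ of $y$, a contradiction.

**Steering** Steer to within $\zeta$ of $z$, finishing after round $\tau_1=\tau+O(\sqrt\tau)$. Write $F=F_{\tau_1}$. By Lemma 9, we can fix $\zeta\le h$, independently of the phase, so that

$$F(z)\le\epsilon b_0^2h^2\sqrt\tau/8.\tag{10}$$

**Oscillating** Choose $q$ with $\|q\|_\star=q\cdot e=b$, and put

$$m=\lceil\lambda bh\rceil,\qquad\beta=\frac{F(z+he)-F(z-he)}{2m}.$$

Start a counter at $Z=0$. In each round do the following.

- If $|x_t-z|>2h$, pull toward $z$.
- Otherwise play a *test* $g_t=\xi q$, with $\xi\in\{-1,1\}$ chosen so that $\xi\big(q\cdot(x_t-z)+Z/\lambda+\beta\big)\ge0$. Then add $\xi$ to $Z$.

The phase ends when $|Z|=m$. We do not need to assume that it ends.

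By (P2) and (7), the iterates stay within $4h$ of $z$ while oscillating. They are therefore within $7h$ of $y$, and in $Y_d$. Steering between points of $Y_d$ stays in $Y_{3d}$. So every history on this sequence is regular.

**The gain in one phase** Consider a time $T\ge\tau_1$ in the phase, after $N$ tests. If $Z^-$ is the counter before a test, then $\sum\xi Z^-=(Z^2-N)/2$. The sign rule gives

$$\sum_{\text{tests}}g_t\cdot(x_t-z)\ge\frac{N-Z^2}{2\lambda}-\beta Z.$$

Let $v=z-jhe$ with $j\in\{-1,0,1\}$. Replacing $z$ by $v$ in this sum adds $jbhZ$. Each pull made while oscillating satisfies

$$g_t\cdot(x_t-v)\ge\alpha|x_t-z|\big(|x_t-z|-h\big)\ge2\alpha h^2\ge\frac1{2\lambda}$$

for large $\tau$. Also, since $r_t(x_t)=0$ and $|x_t-v|\le5h$, we have $r_t(v)\le5h\ell_t$.

Subtract (3) at time $\tau_1$ from (3) at time $T$, both at $v$, and use $F_T(v)\ge0$. This gives

$$\delta_{\tau_1+1:T}\ge\frac{T-\tau_1}{2\lambda}+\Big[jbhZ-\frac{Z^2}{2\lambda}\Big]-\big[\beta Z+F(v)\big]-5h\,\ell_{\tau_1+1:T}.\tag{11}$$

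Suppose the phase ends at $T=\tau'$, and take $j=\operatorname{sign}Z$. The first bracket is

$$\frac{\lambda b^2h^2}2-\frac{(m-\lambda bh)^2}{2\lambda}\ge\frac{\lambda b^2h^2}2-\frac1{2\lambda}.$$

By the choice of $\beta$, the second bracket is

$$\frac{F(z+he)+F(z-he)}2=F(z)+\frac{h^2}2K_hr_{0:\tau_1}(z,e)\le\frac{\lambda b^2h^2}2-\frac{\epsilon b^2h^2\sqrt\tau}8+h\,\ell_{\tau+1:\tau_1}.$$

The inequality uses (10), (P1), and $\frac{h^2}2K_hr_s(z,e)\le h\ell_s$ for the steering rounds.

By (9), $(\tau_1+1-\tau)/(2\lambda)=O(1)$. For large $\tau$, the surplus $\epsilon b^2h^2\sqrt\tau/8$ exceeds this quantity. Every completed phase therefore satisfies

$$\delta_{\tau+1:\tau'}\ge\frac{\tau'-\tau}{2\lambda_\tau}-5h\,\ell_{\tau+1:\tau'}.\tag{12}$$

For an unfinished phase, take $j=0$ in (11). By (9), (10) and Lemma 9, each of $m^2/(2\lambda)$, $|\beta|m$ and $F(z)$ is at most $Ch\sqrt\tau$. So

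$$\delta_{\tau+1:T}\ge\frac{T-\tau}{2\lambda_\tau}-5h\,\ell_{\tau+1:T}-Ch\sqrt\tau.\tag{13}$$

This also holds during steering, where $(T-\tau)/(2\lambda_\tau)=O(1)$.

**Summing over phases** Since each $r_t$ is convex, $\lambda_t$ is nondecreasing. Add (12) over the completed phases and (13) for the current one, and use $\ell_{0:T}\le C\sqrt T$. The rounds before the first phase contribute a constant. For all large $T$,

$$\delta_{1:T}\ge\frac12\sum_{t=1}^T\frac1{\lambda_t}-Ch\sqrt T.$$

Together with (8), this proves (2) once $Ch\le c-c_1$.

Finally, suppose $\mathcal P=\{(y,w)\}$. Each phase after the first starts within $10h\le d$ of its target $z$, so its steering pulls are all toward $z$. By (7), every iterate after the first steering stage lies within $13h$ of $y$. For those rounds $r_t(y)\le13h\ell_t$. Hence $r_{0:T}(y)\le Ch\sqrt T$ for large $T$, and it suffices to require $Ch\le\epsilon$. ∎

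### 4.3 Finding Low Curvature (Proof of Theorem 1)

**Lemma 10.** *For $0<D'<D$, there are a convex body $Y\subset\operatorname{int}\mathcal X$ and $h_1>0$ such that every nonnegative regularizer $r$ and every $0<h\le h_1$ satisfy*
$$D'\min_{y\in Y,\ \|w\|=1}K_hr(y,w)\le\max_Yr.$$

*Proof.* Translate so that $0\in\operatorname{int}\mathcal X$. Let $Y=\rho\mathcal X$, with $\rho\in(0,1)$ and $\rho^2D>D'$.

If the claim fails, rescaling gives $h_k\to0$ and convex functions $f_k$ with $0\le f_k\le D'$ on $Y$, and $K_{h_k}f_k\ge1$ at every probe in $Y$. A subsequence converges locally uniformly on $\operatorname{int}Y$ to a convex function $f$.

Along a line with $\|w\|=1$, the function $s\mapsto f_k(y+sw)-s^2/2$ has nonnegative second differences at spacing $h_k$. Its piecewise linear interpolant on that grid is convex, and so the limit is convex. Thus $f$ is 1-strongly convex w.r.t. $\|\cdot\|$ on $\operatorname{int}Y$.

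For $\rho'<\rho$, the function $f(\rho'x)/\rho'^2$ is continuous and 1-strongly convex on $\mathcal X$. Its range is at most $D'/\rho'^2$, which is below $D$ for $\rho'$ near $\rho$. This contradicts the definition of $D$. ∎

*Proof of Theorem 1.* We may assume $\kappa(\mathcal A)$ is finite. Let $c>\kappa(\mathcal A)$ and $0<D'<D$, and take $Y$ from Lemma 10. Apply Theorem 2 with all probes in $Y$ and $h\le\min(h_0,h_1)$. Since $D'\lambda_T\le\max_Yr_{0:T}+D'\epsilon\sqrt T$, for large $T$ we have

$$D'\lambda_T+\frac12\sum_{t\le T}\frac1{\lambda_t}\le(c+D'\epsilon)\sqrt T.$$

Lemma 4 gives $c+D'\epsilon\ge2\sqrt{D'}$. Let $\epsilon\to0$, $D'\to D$ and $c\to\kappa(\mathcal A)$. ∎

## 5 Conclusions

Within Setting 1, adaptive proximal regularization cannot improve on the leading constant of the standard anytime bound for Dual Averaging, in any norm. Under the Euclidean norm that constant is attainable with one-sided regularizers. On the ball of dimension at least two, the standard choices lose exactly a further factor of two.

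We have not shown that $2\sqrt D$ is attainable by a proximal algorithm for every norm, since Theorem 5 relies on a decomposition into hinges. Our lower bounds are also asymptotic, and do not quantify how large $T$ must be in terms of the dimension or the algorithm.

## Appendix A Proof of Theorem 7

The schedule $\phi_{0:t}(x)=\frac12\sqrt{t/2}\,|x|^2$ belongs to all three classes. It has $r_{0:T}\le\sqrt{2T}$ and $\delta_t\le1/\sqrt{2t}$, so its regret is at most $2\sqrt2\sqrt T$. It remains to prove the lower bounds and to attain $2\pi/3$.

### A.1 A Local Inequality

Let $\kappa(\mathcal A)<c<\infty$, and let $Y$ be the ball of radius $\rho<1$. For $\theta\in(0,1)$, define

$$J_\phi(u,y)=\phi(u)-\phi(y)-\frac{\phi(y+\theta(u-y))-\phi(y)}\theta.$$

This quantity is linear in $\phi$, zero for affine $\phi$, and nonnegative for convex $\phi$. For smooth $\phi$ it tends to $\mathcal B_\phi(u,y)$ as $\theta\to0$. If $r\ge0$, then $J_r(u,y)\le r(u)+r(y)/\theta$.

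Apply Theorem 2 with a single probe, noting that $r_{0:t}-\phi_{0:t}$ is affine. For every $u,y\in Y$, unit $w$ and $h\le h_0$, some gradient sequence satisfies, for all large $T$,

$$J_{\phi_{0:T}}(u,y)+\frac12\sum_{t\le T}\frac1{\epsilon\sqrt t+K_h\phi_{0:t}(y,w)}\le\Big(c+\frac\epsilon\theta\Big)\sqrt T.\tag{14}$$

**Quadratics** Take $y=\rho w$ and $u=-y$. Then $J_{\phi_{0:T}}(u,y)=2(1-\theta)\rho^2K_h\phi_{0:T}(y,w)$. Lemma 4 gives

$$2\rho\sqrt{2(1-\theta)}\le c+\epsilon/\theta+2\epsilon.$$

Letting $\epsilon\to0$, then $\theta\to0$ and $\rho\to1$, proves part 1.

**One mirror map** By Setting 1, $\psi$ is strongly convex. It is also Lipschitz on $Y$. So the ratio $\Lambda=J_\psi(u,y)/K_h\psi(y,w)$ is bounded by a constant $C$ independent of $u,y,w,h,\theta$. Applying Lemma 4 to (14) gives

$$J_\psi(u,y)\le\tfrac14\big(c+\epsilon/\theta+C\epsilon\big)^2K_h\psi(y,w).\tag{15}$$

**Fixed schedules** Take one gradient sequence from Theorem 2, and on it define $\psi_t=r_{0:t}/\sqrt t$. These convex functions are uniformly bounded on $Y$ by (2). They differ from $\phi_{0:t}/\sqrt t$ by affine functions. Put

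$$L_N=\sum_{t\le N}\frac1t,\qquad\bar\psi_N=\frac1{L_N}\sum_{t\le N}\frac{\psi_t}t.$$

A subsequence of $\bar\psi_N$ converges locally uniformly on $\operatorname{int}Y$ to a convex function $\psi$.

Since the schedule is fixed, (14) does not depend on the gradient sequence. Multiply it by $T^{-3/2}$ and sum over $T\le N$. Using $\frac12\sum_{T=t}^NT^{-3/2}\ge t^{-1/2}-N^{-1/2}$, we obtain

$$L_N\,J_{\bar\psi_N}(u,y)+\sum_{t\le N}\frac1{t\,\big(\epsilon+K_h\psi_t(y,w)\big)}\le\Big(c+\frac\epsilon\theta\Big)L_N+O(1).$$

The $O(1)$ covers the finitely many exceptions to (14), and the $N^{-1/2}$ terms, whose total is at most $2/\epsilon$. Divide by $L_N$, apply Jensen's inequality, and pass to the limit. Whenever $u$ and $y\pm hw$ lie in $\operatorname{int}Y$,

$$J_\psi(u,y)+\frac1{\epsilon+K_h\psi(y,w)}\le c+\frac\epsilon\theta.\tag{16}$$

### A.2 Reduction to Smooth Radial Functions

Each of (15) and (16) is a convex constraint on the convex function $\psi$. Each family of constraints is invariant under orthogonal maps. It also survives small translations of $\psi$ if we restrict $u$ and $y$ to a smaller ball.

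We may therefore mollify $\psi$ and average it over the orthogonal group. For any $\rho'<\rho$, this gives a smooth radial convex function that satisfies the same constraints for $|u|,|y|\le\rho'$ and small $h$.

Let $h\to0$, then $\epsilon\to0$, then $\theta\to0$. Finally, replace $\psi(x)$ by $\psi(\rho'x)/\rho'$ and put $c'=c/\rho'$. On the closed unit ball, (15) and (16) become, respectively,

$$\mathcal B_\psi(u,y)\le\frac{c'^2}4\,w^\top\nabla^2\psi(y)w,\tag{17}$$

$$\mathcal B_\psi(u,y)+\frac1{w^\top\nabla^2\psi(y)w}\le c'.\tag{18}$$

In both cases the Hessian is positive definite. By the arithmetic–geometric mean inequality, (18) implies (17). We can take $c'$ arbitrarily close to $\kappa(\mathcal A)$.

Suppose $n\ge2$, and write $\psi(x)=f(|x|)$. Take $|y|=1$, $u=-y$ and $w\perp y$. Then $\mathcal B_\psi(u,y)=2f'(1)$ and $w^\top\nabla^2\psi(y)w=f'(1)>0$. So (17) gives $c'\ge2\sqrt2$. This proves part 2, and part 3 for $n\ge2$.

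### A.3 Fixed Schedules in One Dimension

Put $\omega(s)=\sqrt{4-(1+|s|)^2}$ for $s\in[-1,1]$.

**Lower bound** The function $k=\psi''$ is even. For $y\in[0,1]$, inequality (18) with $u=-1$ reads

$$\int_0^1(1-s)k(s)\,ds+\int_0^y(1+s)k(s)\,ds+\frac1{k(y)}\le c'.$$

Average this over $y$, using the distribution on $[0,1]$ with tail and density

$$S(s)=\frac{1-s}2+\frac{\omega(s)}{2\sqrt3},\qquad p(s)=-S'(s)=\frac12+\frac{1+s}{2\sqrt3\,\omega(s)}.$$

Here $S(0)=1$ and $S(1)=0$. Direct substitution gives $(1-s)+(1+s)S(s)=p(s)\omega(s)^2$. Therefore

$$c'\ge\int_0^1p\Big(\omega^2k+\frac1k\Big)\ge2\int_0^1p\,\omega=\int_0^1\omega+\frac{\sqrt3}2=\frac{2\pi}3.$$

**Upper bound** Let $\phi_{0:t}=\sqrt t\,\psi$, where $\psi$ is even and

$$\psi'(x)=\arcsin\frac{1+x}2-\frac\pi6\qquad(0\le x\le1).$$

Then $\psi$ is continuously differentiable on $[-1,1]$, and $\psi''=1/\omega\ge1/\sqrt3$ in the interior.

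For $x\in[0,1]$, the maximum of $\mathcal B_\psi(\cdot,x)$ is attained at $-1$. The derivative of $\mathcal B_\psi(-1,x)$ in $x$ is $(1+x)/\omega(x)=-\omega'(x)$, and its value at $x=1$ is $2\psi'(1)=2\pi/3$. By symmetry, for all $x\in[-1,1]$,

$$\max_u\mathcal B_\psi(u,x)=\frac{2\pi}3-\omega(x).$$

Hence $r_t(u)\le(\sqrt t-\sqrt{t-1})\big(2\pi/3-\omega(x_t)\big)$.

By (4), steps have length at most $\sqrt{3/t}$. Since $\omega$ is uniformly continuous, $\psi''\ge1/(\omega(x_t)+o(1))$ between $x_t$ and $x_{t+1}$, uniformly over gradient sequences. Thus

$$\delta_t\le\frac{\omega(x_t)+o(1)}{2\sqrt t}\le(\sqrt t-\sqrt{t-1})\big(\omega(x_t)+o(1)\big).$$

Adding the two bounds and summing over $t$ gives $\operatorname{Regret}_T(u)\le(2\pi/3+o(1))\sqrt T$. This completes part 3. ∎
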